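# Memoryless agents attain the worst-case guarantees of Bayesian social learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finitely many agents who receive a stream of private signals about a finite state and communicate through an arbitrary fixed protocol. What they observe depends on current beliefs and may consist of opinions, point estimates, myopic actions or vote counts. We evaluate a society by its long-run expected loss, in the worst case over initial private information and tie-breaking. For every protocol and every continuous loss, some memoryless updating rule, designed for the environment, has a worst case no worse than that of fully Bayesian agents. If Bayesian agents learn the state in all such cases, then memoryless agents learn it almost surely, provided none of them rules it out at the start. These rules may vary with time, and time-invariant rules come arbitrarily close. We also give explicit rules for strongly connected networks whose members' signal structures jointly identify the state. One suitably chosen expectation then suffices for exponentially fast learning. If each agent confuses the truth with at most $k$ other states, $2k$ moments suffice with no knowledge of the other agents.

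*JEL classification:* D83, D85

*Keywords:* Social networks; Learning; Imperfect recall; Information aggregation; Duality

## 1. Introduction

People seldom hear one another's complete views. A farmer sees which seed her neighbor planted, an investor sees a price, and a committee member sees how many hands went up. Each observation compresses the beliefs of others, and those beliefs were shaped by earlier observations of the same kind. A Bayesian agent must untangle this entire history, a task that is computationally hard in general (Hązła et al., 2021).

Jadbabaie, Molavi, Sandroni and Tahbaz-Salehi (2012) showed that, in one important case, the effort is unnecessary. Their agents process private signals by Bayes' rule and simply average in the beliefs of their neighbors. On a strongly connected network they learn the state, under essentially the conditions that ensure learning by Bayesian agents. The two results are proved by separate arguments, and both require agents to exchange entire probability distributions. The authors close by asking whether learning survives when only statistics of beliefs are communicated.

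Behind that question lies a more general one. Is it an accident that naïve and Bayesian learning coincide in this model? Or are there modes of communication under which reliable learning requires memory and deduction?

We show that the coincidence is general. Fix any protocol that turns the current profile of beliefs into observations, and any continuous measure of loss. Define the *Bayesian guarantee* as the long-run expected loss of fully Bayesian agents in the worst case over their initial private information and the resolution of ties. Our main result is that memoryless agents can attain this guarantee. In each period, such an agent reweights her belief by a prescribed function of that belief and her latest observation. She then applies Bayes' rule to her private signal and retains nothing but the resulting belief. The result needs no assumption of connectivity, identifiability or common preferences.

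Sharper statements hold for the two usual notions of learning. If Bayesian agents are guaranteed to learn the state, memoryless agents learn it almost surely. If Bayesian agents choosing among finitely many actions are guaranteed to find the right ones, then agents who treat each observation as a fresh signal with a fixed likelihood make only finitely many mistakes. Both statements have converses for a class of rules that includes linear pooling.

The reason is a duality. Suppose Bayesian agents cannot come to rest at bad outcomes. Then there are bets, one for each agent and depending only on what she sees, that each agent regards as at best fair and that pay off in total whenever the outcome is bad. Let each agent shift her belief slightly toward the states in which her bet wins. As long as the outcome is bad, the product of the probabilities that agents assign to the truth rises, whichever state is true. Since this product cannot exceed one, bad outcomes cannot persist.

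The same idea yields explicit answers to the question about statistics. If the statistic can be adapted to the signal structures, one real number per period suffices, however many states there are. If it cannot, the number of moments needed is governed by the severity of individual identification problems and not by the number of states.

Our general results are existence theorems. The rules are designed for the protocol and the signal structures, which the Bayesian agents also know, and we do not claim that they are easy to compute or that people use them. The comparison is between worst cases, and Example 1 shows why.

Section 2 reviews related work and Section 3 sets out the model. Section 4 contains the general results, Section 5 treats the communication of statistics, and Section 6 concludes. Proofs are collected in Appendix A.

## 2. Related literature

The non-Bayesian literature descending from DeGroot (1974) and Jadbabaie et al. (2012) typically fixes a mode of communication and analyzes a family of rules. Molavi et al. (2018) introduce the imperfect-recall formulation that we use and identify broad classes of rules that learn when full beliefs are exchanged. Oukaci et al. (2026) extend their results to heterogeneous, time-varying rules. Particular forms of limited communication are studied by Bordignon et al. (2019), Toghani and Uribe (2021) and JafariNodeh et al. (2024), who consider partial beliefs, compressed beliefs and samples from beliefs, respectively. When only actions are observed, natural heuristics can fail (Rahimian and Jadbabaie, 2017; Mueller-Frank and Neri, 2021). To our knowledge, no earlier result transfers Bayesian guarantees to memoryless agents across all protocols.

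On the Bayesian side, Gale and Kariv (2003) and Rosenberg et al. (2009) study long-run agreement. Mossel et al. (2020) describe limit behavior by a static equilibrium concept, of which our rest points are a version. The worst case over additional information follows Bergemann and Morris (2016). DeMarzo and Skiadas (1998) and Ostrovsky (2012) determine when the expectation of a security aggregates information. Chen et al. (2012) show that one security tailored to the signal structure suffices for Bayesian traders, while a complete market is needed to cover all signal structures. Section 5 gives non-Bayesian counterparts of these last two results.

Our method combines two existing ideas. The first is the duality between common priors and agreeable bets (Morris, 1994; Samet, 1998; Feinberg, 2000), together with its analogue for correlated equilibrium (Hart and Schmeidler, 1989; Nau and McCardle, 1990). The second is the use of a minimax theorem to turn a Bayesian information-gain argument into a prior-free algorithm for a single decision maker (Lattimore and György, 2021; Xu and Zeevi, 2023). Sandroni (2003) uses minimax in a similar spirit for the testing of forecasts. What we add is that, in a society, the dual variable splits into one local updating rule per agent, and that these rules work without any feedback on payoffs. Aaronson (2005) and Collina et al. (2025) obtain tractable agreement in specific protocols by different means.

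## 3. The model

### 3.1. Agents and observations

The state $\theta$ belongs to a finite set $\Theta$ with $|\Theta|\ge2$. It has a full-support prior $\pi$ with entropy $H$. There are $n$ agents. In each period $t\ge1$, agent $i$ privately observes a signal $\omega_{i,t}$ from a finite set. Given $\theta$, the signal profiles are i.i.d. over time, with marginals $\ell_i(\cdot|\theta)>0$ and arbitrary correlation across agents.

The *cell* $\Theta_i^\theta=\{\theta':\ell_i(\cdot|\theta')=\ell_i(\cdot|\theta)\}$ consists of the states that agent $i$'s signals cannot separate from $\theta$. The state is *identified* if $\bigcap_i\Theta_i^\theta=\{\theta\}$ for all $\theta$. We assume this only where stated.

We write $D$ for relative entropy, $\mu[g]=\sum_\theta\mu(\theta)g(\theta)$, and $\mathrm{BU}_i(\mu;s)$ for the Bayesian update of $\mu$ after agent $i$ sees the signal $s$.

### 3.2. Social structure

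A *protocol* consists of compact metric spaces $Y_1,\dots,Y_n$ and a closed set
$$\mathcal C\subseteq(\Delta\Theta)^n\times Y_1\times\dots\times Y_n$$
whose projection on $(\Delta\Theta)^n$ is onto. When the belief profile is $\mu$, some $y$ with $(\mu,y)\in\mathcal C$ is selected and agent $i$ observes $y_i$. Allowing several $y$ accommodates ties and bounded reporting errors. We call $w_i=(\mu_i,y_i)$ the *view* of agent $i$, and $z=(\theta,\mu,y)\in Z=\Theta\times\mathcal C$ a *configuration*. Two families of protocols will recur.

*Averaging protocols.* Given a statistic $f:\Theta\to\mathbb R^d$ and a stochastic matrix $A=[a_{ij}]$, agent $i$ reports $x_i=\mu_i[f]$ and observes only $y_i=\sum_ja_{ij}x_j$. If $f(\theta)$ is the indicator vector of $\theta$, she observes the average belief in her neighborhood. The network is *strongly connected* if $A$ is irreducible. In that case there is a positive probability vector $v$ with $v'A=v'$, and expanding the squares gives, for every $c\in\mathbb R^d$,
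$$\sum_iv_i\langle c-x_i,\,y_i-x_i\rangle=\mathcal D(x):=\tfrac12\sum_{i,j}v_ia_{ij}|x_i-x_j|^2.\tag{1}$$
Irreducibility also gives $\mathcal D(x)\ge c_0\max_{i,j}|x_i-x_j|^2$ for some $c_0>0$.

*Action protocols.* Agent $i$ chooses $x_i$ from a finite set to maximize $\mu_i[u_i(x_i,\cdot)]$. In each state $\theta$ she has a unique best action $x_i^\theta$. She observes $y_i=h_i(x_1,\dots,x_n)$, where $h_i$ is any function from which her own action can be recovered. For instance, she may see her own action together with her neighbors' actions or an anonymous tally.

### 3.3. Belief updates

A *scenario* has two parts. The first is initial private information $\xi=(\xi_1,\dots,\xi_n)$, taking values in standard Borel spaces. It is jointly distributed with $\theta\sim\pi$ and is independent of the signals given $\theta$. The second is a measurable selection of $y_t$ with $(\mu_t,y_t)\in\mathcal C$. The selection may depend on $\theta$, $\xi$ and the history up to $t$, but not on later signals. Initial beliefs are $\mu_{i,0}=\mathbb P(\theta\in\cdot\mid\xi_i)$.

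*Bayesian agents* know the scenario and remember everything:
$$\mu_{i,t}=\mathbb P(\theta\in\cdot\mid\xi_i,\omega_{i,1},\dots,\omega_{i,t},y_{i,0},\dots,y_{i,t-1}).$$

A *memoryless rule* is a collection of measurable maps $R_{i,t}$ from views to beliefs, chosen independently of the scenario. Beliefs evolve by
$$\mu_{i,t+1}=\mathrm{BU}_i\big(R_{i,t}(\mu_{i,t},y_{i,t});\,\omega_{i,t+1}\big).\tag{2}$$
All the rules we construct are *tilting rules*, meaning that
$$R_{i,t}(w_i)(\theta)\propto\mu_i(\theta)\,e^{b_{i,t}(w_i,\theta)}\tag{3}$$
for continuous real functions $b_{i,t}$, called *tilts*. The rule is *time-invariant* if the tilts do not depend on $t$.

Memoryless agents need not start from a common prior. A *run* is specified by a true state $\theta^*$, initial beliefs with $\mu_{i,0}(\theta^*)>0$ for all $i$, and a selection of observations that does not depend on future signals. A rule *learns the state* if, on every run, $\mu_{i,t}(\theta^*)\to1$ almost surely for all $i$.

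## 4. Social learning

### 4.1. The Bayesian guarantee

A *loss* is a continuous function $L:Z\to\mathbb R$. It may measure the inaccuracy of beliefs, disagreement, or forgone utility in an action protocol. For a given scenario and mode of updating, let
$$\Lambda_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\,L(\theta,\mu_t,y_t).$$

Let $\mathcal P$ be the set of probability measures on $Z$ whose marginal on $\Theta$ is $\pi$.

**Definition 1.** A measure $P\in\mathcal P$ is a *rest point* if, for every $i$ and $P$-almost surely,
$$\text{(R1)}\ \ P(\theta\in\cdot\mid w_i)=\mu_i,\qquad\qquad\text{(R2)}\ \ \mu_i(\Theta_i^\theta)=1.$$
It is *revealing* if $\mu_i(\theta)=1$ almost surely for all $i$.

At a rest point, no agent has anything to learn from her observation or from her signals. To measure how far $P\in\mathcal P$ is from rest, draw $z$ from $P$ and then draw a fresh signal profile $\omega$ in state $\theta$. Define
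$$I(P)=\frac1n\sum_i\mathbb E_P\,D\big(P(\theta\in\cdot\mid w_i,\omega_i)\,\big\|\,\mu_i\big),$$
$$V(\delta)=\max\{\mathbb E_PL:\ P\in\mathcal P,\ I(P)\le\delta\}.$$
Lemma 1 shows that $I(P)=0$ exactly at rest points and that $V(\delta)\downarrow V(0)$ as $\delta\downarrow0$. The following proposition is our main result.

**Proposition 1.** *Fix any signal structures, protocol and loss.*

*(a) For Bayesian agents, $\Lambda_T\le V(H/T)$ in every scenario and for every $T$. In some scenario, $\Lambda_T=V(0)$ for every $T$. Thus $V(0)$ is exactly their worst-case long-run loss.*

*(b) For all $\delta,\varepsilon>0$, there is a time-invariant tilting rule with $\Lambda_T\le V(\delta)+\varepsilon$ in every scenario and for every $T\ge H/\delta$.*

*(c) There is a tilting rule with $\limsup_T\Lambda_T\le V(0)$ in every scenario.*

By (a) and (c), any bound on long-run loss that holds for Bayesian agents in all scenarios can be met by agents who neither know the scenario nor remember the past. Part (b) adds a statement about finite horizons. Taking $\delta=H/T$, a time-invariant rule meets the bound in (a) at the same horizon $T$, up to $\varepsilon$. We do not claim that this finite-horizon bound is tight for Bayesian agents.

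The proof rests on an exact duality. For tilts $b$, let $G(b,z)$ be the expected one-period increase in $\frac1n\sum_i\log\mu_i(\theta)$ at the configuration $z$. Lemma 2 shows that, for every $\gamma>0$,
$$\max_{P\in\mathcal P}\big\{\mathbb E_PL-\gamma I(P)\big\}=\inf_b\sum_\theta\pi(\theta)\max_{(\mu,y)\in\mathcal C}\big\{L(z)-\gamma G(b,z)\big\}.\tag{4}$$
The left side asks how badly a Bayesian society can perform while learning little. The right side asks for a local rule under which any excess loss is accompanied by progress toward the truth.

The next example shows that a rule cannot be expected to match Bayesian agents scenario by scenario.

**Example 1.** Two agents with uninformative signals exchange their beliefs about a uniformly distributed $\theta\in\{0,1\}$. Each initially observes one bit. In the first scenario, the pairs of bits $00,01,10,11$ have probabilities $\frac38,\frac14,\frac14,\frac18$, and $\theta=1$ exactly when the bits differ. In the second, the probabilities are $\frac16,\frac14,\frac14,\frac13$, and $\theta=1$ exactly when the bits agree. In both scenarios beliefs reveal the bits, so Bayesian agents learn the state in one round. However, the pair $00$ gives both agents the belief $\mu_{i,0}(1)=\frac25$ in both scenarios, while the state differs. No memoryless rule learns in both.

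### 4.2. Learning the state

Proposition 1 concerns expected time averages. For learning the state we obtain almost sure convergence, together with a converse for the following class of rules.

**Definition 2.** A memoryless rule is *safe* if there are weights $v_i>0$ such that
$$\sum_iv_i\log\frac{R_{i,t}(w_i)(\theta)}{\mu_i(\theta)}\ge0$$
for all $t$ and all configurations in which $\mu_i(\theta)>0$ and $\mu_i(\Theta_i^\theta)=1$ for every $i$.

In words, once private evidence is exhausted, communication never lowers a weighted geometric mean of the probabilities assigned to the truth. Linear pooling, $R_i=\sum_ja_{ij}\mu_j$, is safe on a strongly connected network by concavity of the logarithm. This is the inequality behind Lemma 2 of Jadbabaie et al. (2012).

**Proposition 2.** *Under any protocol, Bayesian agents learn the state almost surely in every scenario if and only if every rest point is revealing. When this is so:*

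*(a) some tilting rule learns the state;*

*(b) for every $\varepsilon>0$, some time-invariant tilting rule gives $\liminf_t\mu_{i,t}(\theta^*)\ge1-\varepsilon$ almost surely, for all $i$ and on every run.*

*Conversely, if some safe rule learns the state, then so do Bayesian agents in every scenario.*

Existing Bayesian aggregation arguments therefore become results about memoryless agents.

**Example 2.** Consider an averaging protocol on a strongly connected network, with an identified state. Following Ostrovsky (2012), call $f$ *separable* if the following holds. Whenever $Q\in\Delta\Theta$ and $\bar x$ satisfy $\mathbb E_Q[f\mid C]=\bar x$ for every cell $C$ of every agent with $Q(C)>0$, we have $f=\bar x$ $Q$-almost surely.

At a rest point, (R1) gives $\mathbb E\langle f(\theta)-x_i,y_i-x_i\rangle=0$. By (1), all reports then equal a common random value $\bar x$. Both $\bar x$ and $\Theta_i^\theta$ are functions of $w_i$, so $\mathbb E[f\mid\bar x,\Theta_i^\theta]=\bar x$. If $f$ is separable, applying the definition to the conditional law of $\theta$ given $\bar x$ yields $\bar x=f(\theta)$.

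Hence, for every separable $f$, Proposition 1(c) gives a memoryless rule under which the time-averaged mean squared error of all reports vanishes. If $f$ is also injective, Proposition 2 gives a rule that learns the state.

### 4.3. Learning from actions

In an action protocol, we say that a *mistake* occurs in a period if $x_i\ne x_i^\theta$ for some $i$. Here the rule can be taken to have a particularly simple form. A *fixed-likelihood rule* is given by positive numbers $\lambda_i(y_i,\theta)$ and the update
$$\mu_{i,t+1}(\theta)\propto\mu_{i,t}(\theta)\,\lambda_i(y_{i,t},\theta)\,\ell_i(\omega_{i,t+1}|\theta).\tag{5}$$
An agent who follows (5) treats each period's observation, including her own action, as new and independent evidence.

**Proposition 3.** *For every action protocol, the following are equivalent.*

*(a) In every scenario, the expected fraction of the first $T$ periods in which Bayesian agents make a mistake tends to zero.*

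*(b) Under some safe fixed-likelihood rule, on every run, there are almost surely only finitely many mistakes.*

*(c) The same is true under some safe memoryless rule.*

The numbers $\log\lambda_i$ come from a linear program that involves only the utilities, the functions $h_i$ and the cells. The remaining details of the signal structures affect only a common scale factor.

**Example 3.** Suppose the state is identified. Each agent announces a state she considers most likely and hears her neighbors' announcements on a strongly connected network. Consider a rest point and fix an agent $j$. By (R2), her announcement lies in $\Theta_j^\theta$. If some agent's announcement lies in $\Theta_j^\theta$ almost surely, then anyone who hears it knows this cell and, by (R1), also announces one of its elements. By connectivity, all announcements lie in $\bigcap_j\Theta_j^\theta=\{\theta\}$. Thus (a) holds by Proposition 1(a). Under a suitable rule of the form (5), everyone announces the truth from some period on.

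## 5. Communicating statistics

We now return to the question of Jadbabaie et al. (2012) and give explicit time-invariant rules. In the positive results of this section, the network is strongly connected and the state is identified.

Choose functions $c_i:\Theta\to\mathbb R$, each constant on the cells of agent $i$, such that $f=\sum_ic_i$ is injective. For example, number each agent's cells $0,1,2,\dots$ and let $c_i(\theta)$ be $|\Theta|^{i-1}$ times the number of $\Theta_i^\theta$. Let $\hat c_i$ be the piecewise linear function on $[\min f,\max f]$ that interpolates the values $\hat c_i(f(\theta))=c_i(\theta)$. In the averaging protocol for $f$, define
$$\beta_i(w_i,\theta)=\big(f(\theta)-x_i\big)\Big[Kv_i(y_i-x_i)+c_i(\theta)-\hat c_i(x_i)-\frac{f(\theta)-x_i}{2n}\Big].\tag{6}$$

**Proposition 4.** *Suppose the network is strongly connected and the state is identified. For $K$ large enough and then $\eta>0$ small enough, the time-invariant rule with tilts $\eta\beta_i$ is safe and learns the state. On every run, $1-\mu_{i,t}(\theta^*)$ tends to zero exponentially fast, almost surely.*

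Thus each agent need only send one real number and receive one real number per period. The bracket in (6) has three parts. The first draws her estimate toward those of her neighbors. The second pushes on it when it conflicts with the component of $f$ that she can learn by herself. The third sharpens her belief around the estimate.

This statistic is adapted to the agents' cells. The next result describes what can be done without such knowledge. Label the states by distinct real numbers.

**Proposition 5.** *Let $k\ge1$.*

*(a) Let $f(\theta)=(\theta,\theta^2,\dots,\theta^{2k})$, and let $\eta=2/\operatorname{diam}(f(\Theta))^2$. In the averaging protocol for $f$, the rule with tilts*
$$b_i(w_i,\theta)=\eta\,\langle f(\theta),\,y_i-x_i\rangle$$
*learns the state whenever the network is strongly connected, the state is identified, and every cell has at most $k+1$ elements.*

*(b) Let $n\ge2$ and $|\Theta|\ge2k+2$. Suppose agents report $\sigma(\mu_i)$, where $\sigma:\Delta\Theta\to\mathbb R^d$ is continuous and $d<2k$. Then there are signal structures, with an identified state and cells of at most $k+1$ elements, under which the state is not learned by any memoryless rule that sets $R_{i,t}(w_i)=\mu_i$ whenever all reports coincide.*

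The rule in (a) uses no information about the wider network or about anyone else's signals. By (b), its dimension $2k$ is optimal among all continuous statistics, linear or not, for rules that leave unanimity undisturbed. The run constructed for (b) has initial beliefs without full support, although each gives the truth probability at least one half.

## 6. Conclusions

With a finite state space and a fixed protocol, memory and deduction do not improve a society's worst-case long-run performance over what a well-chosen memoryless rule achieves. Every such guarantee for Bayesian agents has a dual, and the dual is a local updating rule that processes private signals by Bayes' rule. The agreement between naïve and Bayesian learning found by Jadbabaie et al. (2012) reflects this general fact.

Several questions remain open. We do not know whether the rule in Proposition 2(a) can always be made time-invariant. Our protocols treat reporting errors as worst-case. Under independent random noise, Bayesian agents can average repeated observations, and the value of memory may then be different. Finally, it would be useful to know for which protocols the dual rule can be computed efficiently.

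## Appendix A. Proofs

### A.1. Four auxiliary lemmas

Let $\mathcal B$ be the space of profiles $b=(b_1,\dots,b_n)$ of continuous tilts, with the supremum norm. For $b\in\mathcal B$ and $z=(\theta,\mu,y)\in Z$, define
$$g_i(b,z)=\sum_s\ell_i(s|\theta)\log\frac{e^{b_i(w_i,\theta)}\ell_i(s|\theta)}{\sum_{\theta'}\mu_i(\theta')e^{b_i(w_i,\theta')}\ell_i(s|\theta')},\qquad G=\frac1n\sum_ig_i.$$
The function $g_i$ is continuous on all of $Z$. It is concave in the vector $b_i(w_i,\cdot)$, and 2-Lipschitz in that vector for the supremum norm.

Let $\Phi_t=\frac1n\sum_i\log\mu_{i,t}(\theta)\le0$, where $\theta$ is the true state. If the tilts $b$ are used in period $t$, then (2) and (3) show that $\Phi_{t+1}-\Phi_t$ is bounded and
$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\theta,\text{ history up to }t]=G(b,z_t).\tag{7}$$

The part of $g_i$ due to communication is
$$J_i(b,z)=b_i(w_i,\theta)-\log\mu_i\big[e^{b_i(w_i,\cdot)}\big].$$
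The remainder $g_i-J_i$ is the relative entropy between $\ell_i(\cdot|\theta)$ and the signal forecast under $R_i(w_i)$. Hence $g_i\ge J_i$, and in particular $G(0,z)\ge0$. Concavity then gives
$$G(\eta b,z)\ge\eta\,G(b,z)\qquad\text{for }0\le\eta\le1.\tag{8}$$

**Lemma 1.** *For every $P\in\mathcal P$, $I(P)=\sup_{b\in\mathcal B}\mathbb E_PG(b,\cdot)$. Moreover, $I(P)=0$ if and only if $P$ is a rest point. The function $V$ is well defined, nondecreasing and concave on $[0,\infty)$, and it is continuous at $0$.*

**Proof.** The supremum separates across agents, so fix $i$. Let $q=P(\theta\in\cdot\mid w_i)$, $m(s)=\sum_\theta q(\theta)\ell_i(s|\theta)$ and $q^s=\mathrm{BU}_i(q;s)$. The $i$th term of $I(P)$ is the expectation of
$$\sum_sm(s)D(q^s\|\mu_i)=D(q\|\mu_i)+\sum_{\theta,s}q(\theta)\ell_i(s|\theta)\log\frac{\ell_i(s|\theta)}{m(s)}.\tag{9}$$

Let $r_s(\theta)$ be the ratio inside the logarithm in $g_i$. Then $\mu_i[r_s]=1$ and
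$$\mathbb E_P[g_i\mid w_i]=\sum_sm(s)\,q^s[\log r_s].$$
Gibbs' inequality gives $q^s[\log r_s]\le D(q^s\|\mu_i)$. This proves that the supremum is at most $I(P)$.

For the reverse inequality, consider the bounded measurable tilt
$$b_i^k(w_i,\theta)=\log\frac{q(\theta)+1/k}{\mu_i(\theta)+1/k}.$$
Since $\mu_ie^{b_i^k}\le q+1/k$,
$$\mathbb E_P[g_i(b^k,\cdot)\mid w_i]\ge\sum_\theta q(\theta)\log\frac{q(\theta)+1/k}{\mu_i(\theta)+1/k}+\sum_{\theta,s}q(\theta)\ell_i(s|\theta)\log\frac{\ell_i(s|\theta)}{m(s)+|\Theta|/k}.$$
The right side is bounded below uniformly in $k$ and $w_i$. It converges to (9), including when (9) is infinite. By Fatou's lemma, $\liminf_k\mathbb E_Pg_i(b^k,\cdot)$ is at least the $i$th term of $I(P)$. Each $b_i^k$ can be approximated by continuous tilts in $L^1$ of the law of $w_i$. The Lipschitz property completes the proof of the formula.

If $I(P)=0$, then $P(\theta\in\cdot\mid w_i,\omega_i)=\mu_i$, and averaging over $\omega_i$ gives (R1). It follows that $\mathrm{BU}_i(\mu_i;s)=\mu_i$ for all $s$, so the support of $\mu_i$ lies in a single cell. By (R1) this support contains $\theta$ almost surely, which gives (R2). Conversely, (R1) and (R2) make (9) vanish.

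The formula shows that $I$ is convex and lower semicontinuous on the weakly compact convex set $\mathcal P$. The sets $\{I\le\delta\}$ are therefore compact. They are nonempty, because there is a rest point at which everyone knows $\theta$. Hence $V$ is well defined, nondecreasing and concave. As $\delta\downarrow0$, every limit point of maximizers has $I=0$, which gives continuity at $0$. □

Let $W(\gamma)$ denote the left side of (4).

**Lemma 2.** *Identity (4) holds, and $W(\gamma)\to V(0)$ as $\gamma\to\infty$. In particular, for all $\gamma,\varepsilon>0$ there are $b\in\mathcal B$ and $c:\Theta\to\mathbb R$ such that*
$$L(z)\le c(\theta)+\gamma G(b,z)\ \text{ for all }z\in Z,\qquad\pi[c]\le W(\gamma)+\varepsilon.\tag{10}$$

**Proof.** We use the following case of Sion's (1958) minimax theorem. Let $F$ be a real function on the product of a compact convex set and a convex set, each in a topological vector space. If $F$ is continuous and concave in the first variable, and continuous and convex in the second, then $\max\inf F=\inf\max F$.

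Apply this to $F(P,b)=\mathbb E_P[L-\gamma G(b,\cdot)]$ on $\mathcal P\times\mathcal B$. By Lemma 1, $\inf_bF(P,b)=\mathbb E_PL-\gamma I(P)$. For fixed $b$, the maximum over $P$ places mass $\pi(\theta)$ on a maximizing configuration for each $\theta$. This proves (4), and hence (10).

For every $\delta>0$, separating the cases $I(P)\le\delta$ and $I(P)>\delta$ gives
$$V(0)\le W(\gamma)\le\max\{V(\delta),\ \max L-\gamma\delta\}.$$
Let $\gamma\to\infty$ and then $\delta\to0$. □

For a configuration $z$, let $\rho(z)=\sum_i\mu_i(\Theta\setminus\Theta_i^\theta)$, and write $\rho_t=\rho(z_t)$. Let $\kappa$ be the smallest positive value of $D(\ell_i(\cdot|\theta)\|\ell_i(\cdot|\theta'))$ over all $i,\theta,\theta'$, with $\kappa=\infty$ if there is none. Constants in $O(\cdot)$ depend only on the environment and the rule.

**Lemma 3.** *On any run of a time-invariant tilting rule $b$, and for every realization of the signals,*
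$$\log\frac{\mu_{i,t+1}(\theta^*)}{\mu_{i,t}(\theta^*)}=J_i(b,z_t)+O(\rho_t).\tag{11}$$
*Almost surely on the event $\{\limsup_t\max_{i,\theta}|b_i(w_{i,t},\theta)|<\kappa/2\}$, $\rho_t$ tends to zero exponentially fast and the partial sums of $\sum_t\sum_iJ_i(b,z_t)$ are bounded above.*

**Proof.** The left side of (11) equals
$$J_i-\log\sum_\theta R_i(w_{i,t})(\theta)\frac{\ell_i(\omega_{i,t+1}|\theta)}{\ell_i(\omega_{i,t+1}|\theta^*)}.$$
The likelihood ratios are bounded away from $0$ and $\infty$, and they equal one on $\Theta_i^{\theta^*}$. The belief $R_i(w_{i,t})$ puts mass at most $e^{2\|b\|}\rho_t$ outside that cell. This proves (11).

For $\theta\notin\Theta_i^{\theta^*}$, the odds $\mu_{i,t}(\theta)/\mu_{i,t}(\theta^*)$ are multiplied in each period by the signal's likelihood ratio and by $e^{b_i(w_{i,t},\theta)-b_i(w_{i,t},\theta^*)}$. The logarithm of the first factor is i.i.d. with mean at most $-\kappa$. By the strong law of large numbers, the odds decay exponentially on the stated event. Thus $\sum_t\rho_t<\infty$. Summing (11) and using $\log\mu_{i,t}(\theta^*)\le0$ gives the last claim. □

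**Lemma 4.** *Let $P$ be a rest point.*

*(i) In some scenario, the configuration of Bayesian agents is constant over time and has law $P$.*

*(ii) Under any safe rule, for $P$-almost every $z$ there is a run that stays at $z$ forever.*

**Proof.** (i) Draw $(\theta,\mu,y)$ from $P$ and let $\xi_i=w_i$. Select $y$ whenever the belief profile is $\mu$. Otherwise use any measurable selection, which exists because $\mathcal C$ is compact. By (R1), $\mu_{i,0}=\mu_i$. Agent $i$ already knows $y_i$, and by (R2) her signals have the same law in all states she considers possible. By induction, beliefs never change.

(ii) Fix $t$ and put $r_i=R_{i,t}(w_i)(\theta)/\mu_i(\theta)$. By (R1), $\mu_i(\theta)>0$ almost surely and $\mathbb E_Pr_i\le1$. Safety and (R2) give
$$0\le\sum_iv_i\log r_i\le\sum_iv_i(r_i-1).$$
The right side has nonpositive mean, so both inequalities are almost surely equalities. Hence $r_i=1$ for all $i$. By (R1), $R_{i,t}(w_i)$ then agrees with $\mu_i$ on the support of $\mu_i$, and so equals $\mu_i$. This holds almost surely for all $t$ at once. Start a run at such a configuration and select the same $y$ in every period. By (R2), signals do not move beliefs either. □

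### A.2. Proof of Proposition 1

*Part (a).* Let $P_t$ be the law of the Bayesian configuration $z_t$, and let $H_{i,t}=-\mathbb E\log\mu_{i,t}(\theta)$. This is a conditional entropy, so it lies in $[0,H]$. Agent $i$ knows $(w_{i,t},\omega_{i,t+1})$ at time $t+1$, so
$$\mathbb P(\theta\in\cdot\mid w_{i,t},\omega_{i,t+1})=\mathbb E[\mu_{i,t+1}\mid w_{i,t},\omega_{i,t+1}].$$
By convexity of relative entropy,
$$I(P_t)\le\frac1n\sum_i\mathbb E\,D(\mu_{i,t+1}\|\mu_{i,t})=\frac1n\sum_i(H_{i,t}-H_{i,t+1}).$$
Since $I$ is convex, $\bar P=\frac1T\sum_{t<T}P_t$ satisfies $I(\bar P)\le H/T$. Therefore $\Lambda_T=\mathbb E_{\bar P}L\le V(H/T)$. The second claim follows from Lemma 4(i), applied to a rest point that attains $V(0)$.

*Part (b).* Let $\gamma_0\ge0$ be a supergradient of $V$ at $\delta$, and put $\gamma=\gamma_0+\varepsilon/(2\delta)$. If $I(P)<\infty$, then
$$\mathbb E_PL\le V(I(P))\le V(\delta)+\gamma_0\big(I(P)-\delta\big).$$
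Hence $W(\gamma)\le V(\delta)-\gamma_0\delta=V(\delta)-\gamma\delta+\varepsilon/2$. By Lemma 2, there are $b$ and $c$ with $L\le c+\gamma G(b,\cdot)$ on $Z$ and $\pi[c]\le V(\delta)-\gamma\delta+\varepsilon$.

Let the agents use $b$ in every period. In any scenario, $\mathbb E\Phi_0\ge-H$ and $\Phi_T\le0$. By (7),
$$\Lambda_T\le\pi[c]+\frac\gamma T\,\mathbb E[\Phi_T-\Phi_0]\le V(\delta)+\varepsilon+\gamma\Big(\frac HT-\delta\Big).$$
The last term is nonpositive when $T\ge H/\delta$.

*Part (c).* By Lemma 2, there are $\gamma_1<\gamma_2<\cdots\to\infty$ and pairs $(b^k,c^k)$ such that $L\le c^k+\gamma_kG(b^k,\cdot)$ and $\pi[c^k]\le V(0)+1/k$. Let $\Gamma_t=\gamma_1+\log(t+1)$, and let $k(t)$ be the largest $k$ with $\gamma_k\le\Gamma_t$. In period $t$, use the tilts $(\gamma_{k(t)}/\Gamma_t)\,b^{k(t)}$.

Write $\phi_t=\mathbb E\Phi_t\le0$. By (7) and (8),
$$\mathbb EL(z_t)\le V(0)+\frac1{k(t)}+\Gamma_t(\phi_{t+1}-\phi_t).\tag{12}$$
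Since $L$ is bounded, (12) implies $\phi_{t+1}-\phi_t\ge-C/\Gamma_t$ for a constant $C$. Hence $|\phi_t|=o(t)$. Summing by parts and using $\Gamma_t-\Gamma_{t-1}\le1/t$,
$$\sum_{t<T}\Gamma_t(\phi_{t+1}-\phi_t)\le\Gamma_0H+\sum_{t=1}^{T-1}\frac{|\phi_t|}t=o(T).$$
As $k(t)\to\infty$, averaging (12) over $t<T$ proves the claim. □

### A.3. Proof of Proposition 2

Take $L(z)=1-\prod_i\mu_i(\theta)^{1/n}$, so that $L(z_t)=1-e^{\Phi_t}$. All rest points are revealing if and only if $V(0)=0$.

If some rest point is not revealing, Lemma 4 shows that Bayesian agents fail to learn in some scenario and that no safe rule learns the state. If $V(0)=0$, then $\Lambda_T\to0$ for Bayesian agents in every scenario. Their beliefs are bounded martingales and so converge, and the limit must have $L=0$ almost surely. This proves the first and last assertions.

Now assume $V(0)=0$. For each $k\ge1$, Lemma 2 provides a positive integer $\gamma_k$ and a pair $(b^k,c^k)$ with $L\le c^k+\gamma_kG(b^k,\cdot)$ and $\pi[c^k]\le2^{-k}\min_\theta\pi(\theta)$. When all agents are certain of the true state $\theta$, both $L$ and $G$ vanish, so $c^k(\theta)\ge0$. It follows that $c^k\le2^{-k}$ everywhere, and
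$$G(b^k,z)\ge\frac{L(z)-2^{-k}}{\gamma_k}\qquad\text{for all }z\in Z.\tag{13}$$

*Part (a).* Use $b^1$ for $\gamma_1$ periods, then $b^2$ for $\gamma_2$ periods, and so on. Let $k(t)$ be the index in use in period $t$. Then
$$\sum_t\frac1{\gamma_{k(t)}}=\infty,\qquad\sum_t\frac{2^{-k(t)}}{\gamma_{k(t)}}=1.$$
By (7) and (13), on any run,
$$M_t=-\Phi_t+\sum_{\tau<t}\frac{L(z_\tau)}{\gamma_{k(\tau)}}+\sum_{\tau\ge t}\frac{2^{-k(\tau)}}{\gamma_{k(\tau)}}$$
is a nonnegative supermartingale. It therefore converges almost surely to a finite limit. Its middle term is nondecreasing and at most $M_t$, so that term converges too. Hence $\Phi_t$ converges, and so does $L(z_t)=1-e^{\Phi_t}$. Since $\sum_tL(z_t)/\gamma_{k(t)}<\infty$, the limit of $L(z_t)$ is zero. Thus $\mu_{i,t}(\theta^*)\to1$ for all $i$.

*Part (b).* Choose $\varepsilon'\in(0,1)$ with $(1-\varepsilon')^n\ge1-\varepsilon$, and $k$ with $2^{-k}<\varepsilon'$. Use $\eta b^k$ in every period, where $\eta\in(0,1]$ satisfies $\eta\|b^k\|<\kappa/2$.

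By Lemma 3, $\rho_t\to0$ almost surely. By (11), the increment $\Phi_{t+1}-\Phi_t$ differs from its conditional mean by $O(\rho_t)$. Thus (8) and (13) give, for all large $t$,
$$\Phi_{t+1}\ge F(\Phi_t),\qquad\text{where }F(\phi)=\phi+\frac\eta{\gamma_k}\big(1-\varepsilon'-e^\phi\big).$$
Because $\eta/\gamma_k\le1$, $F$ is an increasing map of $(-\infty,0]$ into itself. All its orbits converge to its unique fixed point, $\log(1-\varepsilon')$. Hence $\liminf_t\Phi_t\ge\log(1-\varepsilon')$. The claim follows from $\mu_{i,t}(\theta^*)\ge e^{n\Phi_t}$. □

### A.4. Proof of Proposition 3

Let $L$ be the indicator of a mistake. It is continuous on $Z$, because the profile $y$ ranges over a finite set and determines $x$. By Proposition 1(a), statement (a) holds if and only if mistakes have probability zero at every rest point. Clearly (b) implies (c), and (c) implies (a) by Lemma 4(ii). It remains to show that (a) implies (b).

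*Step 1: a linear program.* Consider arrays $p(\theta,x)\ge0$ such that, for every agent $i$, cell $C$ of $i$, observation $y_i$ and action $x'$,
$$\sum_{\theta\in C}\ \sum_{x:\,h_i(x)=y_i}p(\theta,x)\big[u_i(x',\theta)-u_i(x_i,\theta)\big]\le0.\tag{14}$$
We claim that every such array vanishes on pairs with $x\ne x^\theta$.

To see this, scale $p$ so that $\sum_xp(\theta,x)\le\pi(\theta)$ for all $\theta$, and add the missing mass at the points $(\theta,x^\theta)$. This preserves (14) and yields a probability distribution with marginal $\pi$. Let $\mu_i$ be the conditional law of $\theta$ given $(\Theta_i^\theta,h_i(x))$. By (14), $x_i$ is optimal under $\mu_i$, so $(\mu,h(x))\in\mathcal C$. Condition (R2) is immediate. Condition (R1) follows from the law of iterated expectations, since $w_i$ is a function of $(\Theta_i^\theta,h_i(x))$. We have constructed a rest point, so the claim follows from (a).

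By Farkas' lemma, there are multipliers $\alpha_i(C,y_i,x')\ge0$ for the constraints (14) such that the functions
$$\beta_i(y_i,\theta)=\sum_{x'\ne x_i}\alpha_i(\Theta_i^\theta,y_i,x')\big[u_i(x',\theta)-u_i(x_i,\theta)\big]$$
satisfy
$$\sum_i\beta_i(h_i(x),\theta)\ge\mathbf 1\{x\ne x^\theta\}\qquad\text{for all }(\theta,x).\tag{15}$$
In the definition of $\beta_i$, $x_i$ is the own action recorded in $y_i$.

*Step 2: two properties of $\beta$.* At $x=x^\theta$, every bracket in $\beta_i$ is strictly negative. Hence (15) forces $\alpha_i(\Theta_i^\theta,h_i(x^\theta),x')=0$ for all $i$ and all $x'\ne x_i^\theta$. Consequently,
$$\beta_i(h_i(x^\theta),\cdot)=0\quad\text{on }\Theta_i^\theta.\tag{16}$$

Next, fix a configuration $z$. On the true cell $\Theta_i^\theta$, the function $\beta_i(y_i,\cdot)$ agrees with a single nonnegative combination of the functions $u_i(x',\cdot)-u_i(x_i,\cdot)$. Each of these has nonpositive mean under $\mu_i$, because $x_i$ is optimal. Therefore
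$$\mu_i[\beta_i(y_i,\cdot)]\le O(\rho(z)).\tag{17}$$

*Step 3: the rule.* Let $M=\max_i\|\beta_i\|$. Choose $\eta>0$ with $\eta nM^2\le1$ and $\eta M<\kappa/2$, and set $\lambda_i=e^{\eta\beta_i}$. Hoeffding's lemma gives
$$\log\mu_i[e^{\eta\beta_i}]\le\eta\,\mu_i[\beta_i]+\eta^2M^2/2.$$
At a configuration with a mistake, (15) and (17) therefore yield $\sum_iJ_i\ge\eta/2-O(\rho)$. At a configuration without a mistake, (16) yields $J_i=O(\rho)$. In both cases,
$$\sum_iJ_i(\eta\beta,z)\ge\frac\eta2L(z)-O(\rho(z)).$$
Setting $\rho=0$ shows that the rule is safe, with equal weights. Summing along a run and applying Lemma 3 gives $\sum_tL(z_t)<\infty$ almost surely. □

### A.5. Proof of Proposition 4

Fix a configuration with true state $\theta^*$. Write $f^*=f(\theta^*)$, $e_i=f^*-x_i$ and $r=\max_{i,j}|x_i-x_j|$. Let $s_i^2$ be the variance of $f$ under $\mu_i$.

*Step 1: the tilts at the true state.* By (1) and the equality $c_i(\theta^*)=\hat c_i(f^*)$,
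$$\sum_i\beta_i(w_i,\theta^*)=K\mathcal D(x)+\sum_ie_i\big[\hat c_i(f^*)-\hat c_i(x_i)\big]-\frac1{2n}\sum_ie_i^2.$$
The function $\sum_i\hat c_i$ is the identity, since it is the identity at the interpolation nodes. So if every $x_i$ were replaced by $x_1$, the last two terms would add up to $e_1^2/2$.

The functions $\hat c_i$ are Lipschitz. Thus $e_i$ and $\hat c_i(f^*)-\hat c_i(x_i)$ are both $O(|e_1|+r)$, and the replacement changes each by $O(r)$. For a constant $C$ independent of $K$, we obtain
$$\sum_i\beta_i(w_i,\theta^*)\ge Kc_0r^2+\tfrac12e_1^2-C\big(|e_1|r+r^2\big).$$
Choose $K$ with $Kc_0\ge C^2+C+1$. The right side is then at least $e_1^2/4+r^2$. Since $e_i^2\le2(e_1^2+r^2)$,
$$\sum_i\beta_i(w_i,\theta^*)\ge\frac1{8n}\sum_ie_i^2.\tag{18}$$

*Step 2: the normalizing constants.* We have $\mu_i[f-x_i]=0$, and $c_i$ is constant on the true cell. Hence
$$\mu_i[\beta_i]=-\frac{s_i^2}{2n}+O(\rho).$$
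The bracket in (6) is bounded in absolute value by some constant $C'$, so $\mu_i[\beta_i^2]\le C'^2s_i^2$.

Choose $\eta$ with $\eta\|\beta\|<\min\{1,\kappa/2\}$ and $\eta C'^2\le1/(4n)$. Using $e^u\le1+u+u^2$ for $|u|\le1$,
$$\log\mu_i[e^{\eta\beta_i}]\le\eta\,\mu_i[\beta_i]+\eta^2\mu_i[\beta_i^2]\le-\frac{\eta s_i^2}{4n}+O(\rho).$$
Since $e_i^2+s_i^2=\mu_i[(f-f^*)^2]$, combining this with (18) gives
$$\sum_iJ_i(\eta\beta,z)\ge\frac\eta{8n}\sum_i\mu_i\big[(f-f^*)^2\big]-O(\rho(z)).$$

*Step 3: convergence.* The last inequality shows that the rule is safe. By Lemma 3, it also gives $\sum_t\mu_{i,t}[(f-f^*)^2]<\infty$ almost surely. As $f$ is injective, $\mu_{i,t}(\theta^*)\to1$.

Beliefs outside the true cell decay exponentially by Lemma 3. Now take $\theta\in\Theta_i^{\theta^*}\setminus\{\theta^*\}$. Signals do not affect the odds of $\theta$ against $\theta^*$. Since $x_{i,t}$ and $y_{i,t}$ tend to $f^*$, and $c_i(\theta)=\hat c_i(f^*)$,
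$$\beta_i(w_{i,t},\theta)-\beta_i(w_{i,t},\theta^*)\to-\frac{(f(\theta)-f^*)^2}{2n}<0.$$
These odds therefore decay exponentially as well. □

### A.6. Proof of Proposition 5

*Part (a).* Let $\Delta=\operatorname{diam}f(\Theta)$. Hoeffding's lemma gives
$$J_i\ge\eta\,\langle f(\theta^*)-x_i,\,y_i-x_i\rangle-\frac{\eta^2\Delta^2}8|y_i-x_i|^2.$$
By convexity, $\sum_iv_i|y_i-x_i|^2\le2\mathcal D(x)$. Together with (1) and $\eta=2/\Delta^2$, this yields
$$\sum_iv_ig_i\ge\sum_iv_iJ_i\ge\frac\eta2\mathcal D(x).$$
The left side is the expected increment of the nonpositive process $\sum_iv_i\log\mu_{i,t}(\theta^*)$, whose initial value is finite. Hence $\mathbb E\sum_t\mathcal D(x_t)<\infty$, and so $\mathcal D(x_t)\to0$ almost surely. The tilts then tend to zero, and Lemma 3 gives $\rho_t\to0$.

Let $(\mu_1,\dots,\mu_n)$ be any limit point of the belief profiles. Each $\mu_i$ is supported on $\Theta_i^{\theta^*}$, and all have the same first $2k$ moments. The signed measure $\mu_i-\mu_j$ is supported on at most $2k+1$ points and annihilates all polynomials of degree at most $2k$. By polynomial interpolation it is zero. The common belief is therefore supported on $\bigcap_i\Theta_i^{\theta^*}=\{\theta^*\}$.

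*Part (b).* We use the Borsuk–Ulam theorem, as in standard proofs of Radon-type results (Matoušek, 2003). It states that every continuous map from the sphere $S^m$ to $\mathbb R^d$, with $d\le m$, takes the same value at some pair of antipodal points.

Fix distinct states $\theta^*,\theta_1,\dots,\theta_{2k+1}$. The set
$$S=\Big\{u\in\mathbb R^{2k+1}:\ \sum_ju_j=0,\ |u|=1\Big\}$$
is a sphere of dimension $2k-1$. For $u\in S$, let $\varphi(u)$ be obtained by subtracting the median coordinate of $u$ from every coordinate. The map $\varphi$ is continuous, odd and nowhere zero, and $\varphi(u)$ has at most $k$ positive coordinates.

Let $p(u)$ be the belief that assigns probability $\max\{\varphi_j(u),0\}/(2\|\varphi(u)\|_1)$ to each $\theta_j$, and the remaining probability, which is at least $1/2$, to $\theta^*$. By the Borsuk–Ulam theorem, $\sigma(p(u))=\sigma(p(-u))$ for some $u$. The supports of $p(u)$ and $p(-u)$ have at most $k+1$ elements each and meet only in $\theta^*$. Since $\varphi(u)\ne0$, at least one of these two beliefs is not concentrated on $\theta^*$.

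Give agent 1 the initial belief $p(u)$ and every other agent the initial belief $p(-u)$. Choose each agent's signal structure so that the support of her initial belief is one cell and all her other cells are singletons. The state is then identified. When $\theta^*$ is true, all reports coincide, so no agent makes a social revision. Private signals leave all beliefs unchanged as well. The profile is therefore constant, and some agent never learns. □
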